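# An elementary error bound for estimating the unseen from multiple populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does Poisson smoothing leave the Good–Toulmin estimator with so little bias? This is the main analytic question behind the theorem of Raghunathan, Valiant and Zou, which says that new elements can be predicted across many populations with an error that does not depend on the number of populations. The known answer uses the incomplete gamma function and a bound on a Bessel function. We replace both by a shift of summation indices and the Cauchy–Schwarz inequality, and obtain a short, self-contained proof of the theorem. The proof also settles the constant. The inequality originally printed fails for extrapolation factors just above 1. It holds in general with an extra factor 5/4, which is best possible. Our bound implies the version stated at the end of the original proof with no loss.

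## 1. Introduction

Suppose that we have sampled from several populations and plan to sample further from each. We would like to predict how many elements of the second batch will be new. Raghunathan, Valiant and Zou (2017), henceforth RVZ, proposed a weighted alternating sum of the observed counts for this task. Their main theorem (Proposition 4.4 in their paper) bounds its relative mean squared error. The bound permits logarithmic extrapolation and does not involve the number of populations.

The difficult part of that theorem is the bias. Each element contributes an alternating series whose terms can be far larger than its sum, so the proof has to account for cancellation. RVZ import this step from Orlitsky, Suresh and Wu (2016), who express the series through special functions.

**Our contributions.** We bound the series without evaluating it. After rescaling, it is a sum over pairs of indices $l<k$. This constraint is unchanged when both indices are lowered by one, so the mixed derivative of the series is its own negative. As a consequence, a certain integral of a square decreases as the smoothing rate grows. It then suffices to look at rate zero, where the series is $e^{-u}-1$. For the variance we use one pointwise inequality. The whole proof is in Appendix A and needs only calculus and basic properties of the Poisson distribution.

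The original statement needs a small correction. RVZ give their bound in two forms: a prefactor appears to the first power in the proposition, and squared at the end of its proof. We prove one inequality that implies the squared form exactly and the first-power form within a factor $5/4$. An example shows that this factor cannot be lowered.

## 2. Related works

The unbiased estimator for one population is due to Good and Toulmin (1956), and Efron and Thisted (1976) smoothed it to reduce its variance. Orlitsky et al. (2016) introduced Poisson smoothing and proved that it allows logarithmic extrapolation. Their bias analysis has four steps. It writes the Taylor remainder of the exponential as an incomplete gamma integral, averages over the random truncation point, identifies the average with the Bessel function $J_0$, and applies the bound $|J_0|\le 1$. RVZ quote the outcome as their Facts 1 and 2. The same argument appears in Hao and Orlitsky (2019, Lemma 21), and it is the simplest earlier one that we know. Bessel functions also underlie the extensions to other properties by Hao et al. (2018) and Hao and Li (2020).

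A different approach uses convex duality and complex analysis. With it, Polyanskiy and Wu (2019) found the one-population minimax rate up to logarithmic factors, and Eriksson (2026) improved those factors. Their estimators are defined by optimization problems, and their rates do not apply to the estimator studied here. Eriksson also measures bias and variance per unit of probability mass, and tests linear estimators on distributions with many rare elements. We do both below.

From Orlitsky et al. and RVZ we keep the decomposition over elements, the pooling of populations by the multinomial theorem, and the Markov bound on the weights. Our replacement for the Bessel argument is an instance of the classical energy method. In operator terms, it is the standard fact that the Volterra integration operator $V$ satisfies $V+V^*\ge0$, so that $e^{-rV}$ is a contraction on $L^2$. We have not seen it applied to this problem.

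## 3. Definitions and examples

Let $D_1,\dots,D_m$ be distributions on a countable set $\Omega$. Population $j$ has a sample size $n_j\ge1$ and an extrapolation factor $t_j\ge0$. We label the populations so that $t_1$ is the largest factor, and write

$$t=t_1,\qquad n=\sum_j n_j,\qquad M=\sum_j n_jt_j,\qquad A=\{j:t_j>1\}.$$

**Definition 3.1 (Poisson sampling).** We draw $\mathrm{Poi}(n_j)$ samples from $D_j$ in period one and $\mathrm{Poi}(n_jt_j)$ samples in period two, all independently. Equivalently, the numbers of times that $x$ is drawn from population $j$ in the two periods are independent variables

$$N_{x,j}\sim\mathrm{Poi}(\lambda_{x,j}),\qquad N'_{x,j}\sim\mathrm{Poi}(t_j\lambda_{x,j}),\qquad \lambda_{x,j}=n_jD_j(x).$$

RVZ carry out their proofs in this model, although their text speaks of $n_j$ samples. The theorem has to be read this way, because it is false for deterministic sample sizes (Example B.3).

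**Definition 3.2 (Fingerprint and new elements).** Let $N_x$ and $N'_x$ be the two count vectors of $x$. For a nonzero vector $\boldsymbol i=(i_1,\dots,i_m)$, the fingerprint entry $\phi_{\boldsymbol i}$ is the number of $x$ with $N_x=\boldsymbol i$. The quantity to be predicted is $U=|\{x:N_x=0,\ N'_x\neq0\}|$.

**Example 3.1.** Let $m=1$, let $D_1$ be uniform on $K$ elements, and let $T,T'$ be the sizes of the two samples. Given $T$ and $T'$, the probability that all the draws are distinct tends to 1 as $K\to\infty$. On that event $\phi_1=T$, the other fingerprint entries vanish, and $U=T'$.

## 4. The linear estimator

**Weighted linear estimator.** Let $L\sim\mathrm{Poi}(r)$. The estimator of RVZ is

$$\hat U^W=-\sum_{\boldsymbol i\ne0}w(\boldsymbol i)\,\phi_{\boldsymbol i},\qquad w(\boldsymbol i)=\mathbb P\Big(L\ge\sum_{j\in A}i_j\Big)\prod_{j}(-t_j)^{i_j}.$$

We use the convention $0^0=1$. In particular, $w(0)=1$.

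**Performance guarantee.** Write

$$R=\mathbb E\bigg[\Big(\frac{\hat U^W-U}{M}\Big)^2\bigg],\qquad \kappa=\frac{n_1t+n}{n_1t},\qquad \Delta=\kappa\,n_1^{-1/t}.$$

In this notation, Proposition 4.4 of RVZ is printed as $R\le\Delta$, and its proof ends with $R\le\kappa\Delta$.

**Proposition 4.1.** *Let $t\ge1$ and $r=\frac{\log(n+M)}{2t}$. For every $m$ and all distributions $D_1,\dots,D_m$,*

$$R\le\Big(1+\frac1{(t+1)^2}\Big)\Delta. \tag{1}$$

*In particular $R\le\frac54\Delta$, and $R\le\kappa\Delta$ because $\kappa\ge1+1/t$.*

**Remark 4.2 (the constant).** The printed inequality $R\le\Delta$ holds if $t=1$, if $t\ge3$, or if $n_1^{1-1/t}\ge2$ (Proposition B.1). It can fail for $t$ slightly above 1, where $R/\Delta$ comes arbitrarily close to $5/4$ (Example B.2).

**Remark 4.3 (no dependence on $m$).** Let $\bar n=M/t$, so that $n_1\le\bar n\le n$. The proof uses nothing about $n_1$ except $1\le n_1\le\bar n$. Hence (1) also holds with $\bar n$ in place of $n_1$ in $\kappa$ and $\Delta$. That bound depends only on the two total sample sizes and the largest extrapolation factor.

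*Outline of the proof of Prop. 4.1* (the details are in Appendix A). The error is a sum of independent contributions, one for each element. We bound the mean and the second moment of each contribution by multiples of the element's expected count in period two. Summing gives the following two lemmas, which hold for every $r\ge0$ and $t\ge1$.

**Lemma 4.4 (Bias).** $\ \big|\mathbb E[\hat U^W-U]\big|\le e^{-r}\sum_{j\in A}n_jt_j\le e^{-r}M.$

**Lemma 4.5 (Variance).** $\ \mathrm{Var}(\hat U^W-U)\le(1+C)M$, *where* $C=\max\{1,\ e^{2r(t-1)}/t\}$.

Substituting the value of $r$ then gives (1).

## 5. Discussion

The Bessel argument bounds the series $F(r,y)$ of Appendix A by $1-e^{-y}$ in absolute value, while ours gives $y$. Nothing is lost in the theorem, since a worst-case analysis has to allow all elements to be rare, and the two bounds agree to first order as $y\to0$. Indeed, when $t>1$ both inequalities of Lemma 4.4 become equalities in the limit of Example 3.1.

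The number of populations disappears because the bounds for a single element are linear in its Poisson rates. When we sum over elements, only the total sample sizes remain.

## References

Efron, B. and Thisted, R. Estimating the number of unseen species: How many words did Shakespeare know? *Biometrika*, 63:435–447, 1976.

Eriksson, E. The unseen species problem revisited. arXiv:2602.08769, 2026.

Good, I. J. and Toulmin, G. H. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43:45–63, 1956.

Hao, Y. and Li, P. Bessel smoothing and multi-distribution property estimation. *COLT*, PMLR 125:1817–1876, 2020.

Hao, Y. and Orlitsky, A. Data amplification: Instance-optimal property estimation. arXiv:1903.01432, 2019.

Hao, Y., Orlitsky, A., Suresh, A. T., and Wu, Y. Data amplification: A unified and competitive approach to property estimation. *NeurIPS*, 2018. arXiv:1904.00070.

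Orlitsky, A., Suresh, A. T., and Wu, Y. Optimal prediction of the number of unseen species. *PNAS*, 113:13283–13288, 2016. Full version: arXiv:1511.07428.

Polyanskiy, Y. and Wu, Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

Raghunathan, A., Valiant, G., and Zou, J. Estimating the unseen from multiple populations. *ICML*, PMLR 70:2855–2863, 2017. Statements and numbering refer to arXiv:1707.03854.

## A. Proof of Prop. 4.1

Since $w(0)=1$, we have

$$\hat U^W-U=\sum_xZ_x,\qquad Z_x=\mathbf 1\{N_x=N'_x=0\}-w(N_x).$$

The $Z_x$ are independent. The bounds below show that $\sum_x|\mathbb EZ_x|$ and $\sum_x\mathbb EZ_x^2$ are finite, so means and variances add even when $\Omega$ is infinite. Note also that $\sum_x\lambda_{x,j}=n_j$.

**Proof of Lemma 4.4.** Consider the entire function

$$F(s,u)=\sum_{0\le l<k}\frac{s^l}{l!}\,\frac{(-u)^k}{k!}.$$

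It satisfies $F(s,0)=0$ and $F(0,u)=e^{-u}-1$. Differentiating once in each variable lowers both indices by one and changes the sign, so $F_{su}=-F$. Hence, for $y\ge0$,

$$\frac{d}{ds}\int_0^yF_u^2\,du=-2\int_0^yF\,F_u\,du=-F(s,y)^2\le0 .$$

By Cauchy–Schwarz and this monotonicity,

$$F(r,y)^2\le y\int_0^yF_u(r,u)^2\,du\le y\int_0^ye^{-2u}\,du\le y^2. \tag{2}$$

Now fix $x$, and put $\lambda=\sum_j\lambda_{x,j}$, $\ y=\sum_{j\in A}t_j\lambda_{x,j}$ and $z=\sum_{j\notin A}t_j\lambda_{x,j}$. We expand $\mathbb E\,w(N_x)$, sum out the indices outside $A$, and group the rest by $k=\sum_{j\in A}i_j$ using the multinomial theorem:

$$\mathbb E\,w(N_x)=e^{-\lambda}\sum_{\boldsymbol i}\mathbb P\Big(L\ge\sum_{j\in A}i_j\Big)\prod_j\frac{(-t_j\lambda_{x,j})^{i_j}}{i_j!}=e^{-\lambda-z}\sum_{k\ge0}\mathbb P(L\ge k)\frac{(-y)^k}{k!}.$$

Subtracting this from $\mathbb P(N_x=N'_x=0)=e^{-\lambda-z}e^{-y}$ gives

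$$\mathbb EZ_x=e^{-\lambda-z}\sum_{k\ge0}\mathbb P(L<k)\frac{(-y)^k}{k!}=e^{-\lambda-z-r}F(r,y).$$

By (2), $|\mathbb EZ_x|\le e^{-r}\sum_{j\in A}t_j\lambda_{x,j}$. Summing over $x$ proves the lemma. ∎

**Proof of Lemma 4.5.** It suffices to show that

$$Z_x^2\le\sum_jN'_{x,j}+C\sum_jt_jN_{x,j},$$

because the expectations of the right-hand side add up to $(1+C)M$. If $N_x=0$, then $Z_x^2=\mathbf 1\{N'_x\ne0\}$ and the inequality is clear. Otherwise $Z_x=-w(N_x)$. Among the populations with $N_{x,j}\ge1$, choose $j$ with the largest $t_j$. If $t_j\le1$, then $Z_x^2\le t_j$. If $t_j>1$, put $k=\sum_{a\in A}N_{x,a}\ge1$. Markov's inequality gives

$$|Z_x|\le t_j\,t^{k-1}\,\mathbb P(L\ge k)\le\frac{t_j}{t}\,\mathbb E\,t^L=\frac{t_j}{t}\,e^{r(t-1)}.$$

Since $t_j\le t$, we have $Z_x^2\le Ct_j$ in both cases. ∎

**Proof of Prop. 4.1.** The two lemmas give $R\le e^{-2r}+1/M+C/M$. Put

$$\varepsilon=n_1^{1/t-1}\le1,\qquad \theta=(1+t)^{-1/t}=\Big(1-\frac t{t+1}\Big)^{1/t}\le\frac t{t+1},$$

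where the last step is Bernoulli's inequality. From $n\ge n_1$ and $M\ge n_1t$ we get

$$e^{-2r}=(n+M)^{-1/t}\le\theta\,n_1^{-1/t},\qquad n_1^{-1/t}=\frac\Delta\kappa\le\frac{t\Delta}{t+1},\qquad \frac{n+M}{M}\le\kappa .$$

Therefore

$$e^{-2r}\le\frac{\theta t\,\Delta}{t+1},\qquad \frac1M\le\frac{\varepsilon\Delta}{t+1},\qquad \frac{e^{2r(t-1)}}{tM}=\frac{n+M}{tM}\,e^{-2r}\le\frac{\theta\Delta}{t}\le\frac{\Delta}{t+1}.$$

The last two bounds give $C/M\le\Delta/(t+1)$. Adding the three terms,

$$\frac R\Delta\le\frac{\theta t+\varepsilon+1}{t+1}\le\frac{t^2}{(t+1)^2}+\frac2{t+1}=1+\frac1{(t+1)^2}. \tag{3}$$

This proves the proposition. ∎

## B. Sharpness of the statement

This appendix is not used in the proof of Prop. 4.1.

**Proposition B.1.** *In the setting of Prop. 4.1, $R\le\Delta$ if $t=1$, if $t\ge3$, or if $n_1^{1-1/t}\ge2$.*

*Proof.* If $t=1$, then $A$ is empty and $C=1$, so the lemmas give $R\le2/M\le2/n_1\le\Delta$. In the other cases it is enough, by (3), to check that $\theta t+\varepsilon\le t$. For $t\ge3$ we have $(1+t)(1-1/t)^t\ge4(2/3)^3>1$, since both factors increase with $t$. Thus $\theta t\le t-1$. If $n_1^{1-1/t}\ge2$, then $\varepsilon\le\frac12$, while $\theta t\le t-\frac t{t+1}\le t-\frac12$. ∎

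**Example B.2 (the factor 5/4 is necessary).** Take the distribution of Example 3.1, with $t>1$. When all the draws are distinct,

$$\hat U^W-U=t(1-e^{-r})T-T',$$

where $T\sim\mathrm{Poi}(n)$ and $T'\sim\mathrm{Poi}(nt)$ are independent. The right-hand side has mean $-nte^{-r}$ and variance $nt^2(1-e^{-r})^2+nt$. Conditioning on $(T,T')$ and applying Fatou's lemma,

$$\liminf_{K\to\infty}R\ \ge\ e^{-2r}+\frac{(1-e^{-r})^2}{n}+\frac1{nt}.$$

As $t\downarrow1$, we have $e^{-2r}\to1/(2n)$ and $\Delta\to2/n$. The ratio of this lower bound to $\Delta$ therefore tends to

$$\frac34+\frac12\Big(1-\frac1{\sqrt{2n}}\Big)^2.$$

This equals $1.155$ at $n=50$ and tends to $5/4$ as $n\to\infty$. So $R\le c\Delta$ fails in general for every $c<5/4$, even with one population.

**Example B.3 (deterministic sample sizes).** Suppose instead that the sample sizes are exactly $n_j$ and $n_jt_j$. Let $s$ be even. Take one population with $n_1=s$ and $s$ further populations with $n_j=1$. Let every $t_j$ equal 1, and let the $D_j$ be point masses on distinct elements. Then $U=0$, $\hat U^W=s-1$ and $M=2s$. As $s\to\infty$ we get $R\to1/4$, whereas $\Delta=3/s$ and $\kappa\Delta=9/s$. In this model, neither form of the bound holds with any constant factor.
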